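\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\new}[1]{{\em #1}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\rmaxb}{\overline{\R}_{\max}}
\newcommand{\zero}{\varepsilon}
\newcommand{\lres}{\backslash}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{\mathrm{Prob}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\title[Completeness Theorems for the Residuation Calculus]{Completeness Theorems for the Residuation Calculus of Max-Plus Matrices and Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine all the inequalities between products, residuals and conjugates
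that are satisfied by the matrices of every finite size over the completed
max-plus semiring. They are exactly those which hold in every reflexive
semiring with a single conjugation, and they are generated by the three rules of
multiplicative cyclic linear logic. The same is true of Boolean matrices.
We show likewise that the laws of max-plus convolution of sequences, and those
of Minkowski addition in $\Z^2$, are the laws of commutative reflexive semirings.
The counterexamples are obtained by perturbing the distance matrix of a finite
antipodal metric space, in a direction given by an extension argument of
Hahn-Banach type. As corollaries, a residuation formula which holds for integer
max-plus matrices holds in every complete idempotent semiring, and deciding
whether it holds is NP-complete.
\end{abstract}
\maketitle

\section{Introduction}
This paper is about the algebraic laws obeyed by products and residuals in
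max-plus linear algebra.

The basic example is that of square matrices over the \new{completed max-plus
semiring} $\rmaxb=(\R\cup\{\pm\infty\},\max,+)$. They have a product, a
\new{dual product} and a \new{conjugation}:
\begin{equation}\label{e-ops}
(AB)_{ij}=\max_k(A_{ik}+B_{kj}),\quad
(A\odot B)_{ij}=\min_k(A_{ik}+B_{kj}),\quad
(A^-)_{ij}=-A_{ji},
\end{equation}
where $-\infty$ is absorbing in the first sum, and $+\infty$ in the second.
The greatest solutions of $AX\leq B$ and $XA\leq B$ are the \new{residuals}
$A\lres B=A^-\odot B$ and $B/A=B\odot A^-$. Projectors, best approximations and
just-in-time controls are all written with these operations, and one computes
with them by means of formul\ae\ such as
\begin{equation}\label{e-table}
A(A\lres B)\leq B,\qquad (A\lres B)C\leq A\lres(BC),\qquad
B\lres(A\lres C)=(AB)\lres C .
\end{equation}

Lists of such formul\ae\ have accompanied the subject from its beginning. They
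appear in the minimax algebra of Cuninghame-Green~\cite{CG}, in the theory of
discrete event systems~\cite{BCOQ}, and, in commutative form, in network
calculus~\cite{LT} and mathematical morphology~\cite{Serra}. Cohen, Gaubert and
Quadrat~\cite{CGQ} based their duality and separation theorems on a list of this
kind. They singled out the \new{reflexive} semirings, in which residuation comes
from a conjugation, and they observed that reflexivity passes from scalars to
matrices and to series over a group. This leaves the question of how much is lost
in the abstraction. Do finite max-plus matrices, or max-plus series, obey laws
that the axioms do not explain? Can one recognize the valid laws?

We show that nothing is lost. Let $S$ and $T$ be expressions built from variables
with products, dual products, residuals and conjugates. Our main result
(Theorem~\ref{th-mat} below) states that
\begin{equation}\label{e-main}
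S\leq T\ \text{ in $\rmaxb^{n\times n}$ for all $n$}
\iff S\leq T\ \text{ follows from three rules},
\end{equation}
these rules being valid in every reflexive semiring whose left and right
conjugations coincide. For identities, and for inequalities which involve only
products and residuals, it is enough to test matrices with entries in $\Z$.
Theorem~\ref{th-ser} is the commutative counterpart: the single semiring
$\rmaxb[[\Z]]$ of sequences under sup-convolution satisfies no law beyond those of
all commutative reflexive semirings. The choice of operations matters: when sums
and the top element are also allowed, the valid laws cannot be generated by any
effective system of rules (Proposition~\ref{prop-undec}).

The rules themselves are known. For products and residuals, they form the calculus
of Lambek~\cite{Lambek}, with empty products allowed. With a conjugation, they form
the multiplicative fragment, without constants, of Girard's linear
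logic~\cite{Girard} and of its cyclic version, which Yetter~\cite{Yetter} related to
abstract quantales. What has to be proved is that a nonderivable inequality fails for
actual matrices, of finite size. The closest earlier result is due to Andr\'eka and
Mikul\'as~\cite{AM}: for products and residuals, it fails for binary relations on an
infinite set. Pentus~\cite{Pentus95} proved a similar theorem for formal languages.
The finite model theorems of Lafont~\cite{Lafont} and of Okada and Terui~\cite{OT}
produce abstract finite algebras. Rogozin~\cite{Rogozin} gave finite relational
representations of residuated semigroups, in the setting where residuals are taken
relative to a transitive relation; the residuals of matrices satisfy further laws,
such as $B\leq B(A\lres A)$. To our knowledge, \eqref{e-main} is new even for products
and residuals alone, and so is the theorem on series.

Our construction borrows from~\cite{AM} the idea of adding, step by step, a new index
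for each maximum that has to be attained. The difficulty is that every new index also
enters all the minima, which then call for further indices, without end. Real
weights allow us to stop this process. We start from a matrix for which both sides of
the inequality can be computed exactly, and we perturb it slightly, so that only the
indices at which a minimum is {\em attained} need attention. We prove that these
generate a finite tree (\S\ref{sec-tree}). The direction of the perturbation is
then found one node at a time, as in the classical proof of the Hahn-Banach theorem
(\S\ref{sec-ext}). An example is worked out in~\S\ref{sec-ex}.

\section{Preliminaries}
\subsection{Reflexive Semirings}
We follow the terminology of~\cite{CGQ}. An idempotent semiring $\sK$ is
\new{complete} if its natural order is a complete lattice and if the product
distributes over arbitrary sups on both sides. Its zero, unit and top elements are
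written $\zero$, $e$ and $\top$, and it is \new{nontrivial} if $\zero\neq\top$.
The residuals are defined by
\[
ab\leq c\iff b\leq a\lres c\iff a\leq c/b .
\]
The semiring is \new{reflexive} for an element $\varphi$ if the maps
$a\mapsto a\lres\varphi$ and $a\mapsto\varphi/a$ are mutually inverse. We call it
\new{cyclic} if, in addition, they are equal, and we then write $a^-=a\lres\varphi$.
(These are the Girard quantales of~\cite{Yetter}.) A commutative reflexive semiring
is cyclic. In a cyclic reflexive semiring, $(a^-)^-=a$ and
\begin{equation}\label{e-cyc}
ab\leq\varphi\iff b\leq a^-\iff ba\leq\varphi,
\qquad a\leq b\iff ab^-\leq\varphi .
\end{equation}
Defining $a\odot b=(b^-a^-)^-$, we deduce that
\begin{equation}\label{e-dm}
(ab)^-=b^-\odot a^-,\quad (a\odot b)^-=b^-a^-,\quad
a\lres b=a^-\odot b,\quad b/a=b\odot a^- .
\end{equation}

\begin{exmp}[Matrices and Series]\label{ex-mat}
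The semiring $\rmaxb$ is cyclic reflexive for $\varphi=0$, and so is the Boolean
semiring $\B=\{\zero,e\}$ for $\varphi=\zero$. If $\sK$ is cyclic reflexive, then so are
$\sK^{n\times n}$ and the semiring $\sK[[\Lambda]]$ of all maps from an abelian group
$\Lambda$ to $\sK$ under convolution, with
\[
(A^-)_{ij}=(A_{ji})^-,\qquad f^-(g)=f(-g)^-
\]
(see the Transfer Property in~\cite{CGQ}). A matrix lies below the distinguished
element of $\sK^{n\times n}$ when its diagonal entries lie below $\varphi$; for a series,
the condition is $f(0)\leq\varphi$. For $\sK=\rmaxb$, we recover~\eqref{e-ops}.
In $\B[[\Z^2]]$, the product and the residual are the Minkowski sum and difference of
subsets of $\Z^2$.
\end{exmp}

\begin{rem}\label{rem-bool}
In a nontrivial complete idempotent semiring $\sK$, the set $\{\zero,\top\}$ is a copy
of $\B$ for sups, infs, products and residuals, and for the conjugation if there is one.
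Hence, a counterexample made of Boolean matrices or series gives one over $\sK$.
\end{rem}

\subsection{Terms and Their Degree}
A \new{term} is an expression built from variables $p,q,\dots$ with products, dual
products, residuals and conjugation. It contains no constants. A \new{residual term}
uses only products and residuals. By~\eqref{e-dm}, a term can be rewritten so as to be
built with products and dual products from the \new{literals} $p,p^-,q,q^-,\dots$.
We always assume that this has been done. The \new{degree} of a term is given by
$\deg p=0$, $\deg p^-=1$, and
\[
\deg(GH)=\deg G+\deg H,\qquad \deg(G\odot H)=\deg G+\deg H-1 .
\]
This is a form of the usual count of connectives in linear logic. We have
$\deg F^-=1-\deg F$, and all residual terms have degree $0$.

\subsection{Derivable Inequalities}
A \new{word} is a finite sequence of terms. Two cases will be treated together. In the
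\new{cyclic case}, words are taken up to rotation; in the \new{commutative case}, they
are taken up to permutation. The \new{derivable} words are generated by the following
rules, in which $\Gamma$ and $\Delta$ are possibly empty sequences.
\begin{itemize}
\item[(R1)] The word $(p,p^-)$ is derivable, for every variable $p$.
\item[(R2)] If $(G,H,\Gamma)$ is derivable, so is $(GH,\Gamma)$.
\item[(R3)] If $(G,\Gamma)$ and $(H,\Delta)$ are derivable, so is
$(G\odot H,\Delta,\Gamma)$.
\end{itemize}
In view of~\eqref{e-cyc}, we attach to an inequality $S\leq T$ the term
\begin{equation}\label{e-W}
W=ST^-,\qquad \deg W=1+\deg S-\deg T ,
\end{equation}
and we say that $S\leq T$ is derivable if the one-term word $(W)$ is.

\begin{exmp}
By (R1) and (R3), the word $(p^-\odot q,\,q^-,\,p)$ is derivable. Rotating it and using
(R2) twice, we derive $p(p\lres q)\leq q$, the first formula of~\eqref{e-table}.
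\end{exmp}

The next statement is classical. We prove it to keep the paper self-contained.

\begin{prop}[Soundness]\label{prop-sound}
If $S\leq T$ is derivable in the cyclic case, then $\deg S=\deg T$, and $S\leq T$ holds
in every cyclic reflexive semiring. If, moreover, $S$ and $T$ are residual terms, it holds
in every complete idempotent semiring. The same is true in the commutative case, for
commutative semirings.
\end{prop}
\begin{proof}
By induction, the degrees of the terms of a derivable word add up to $1$, and their
product is at most $\varphi$. By~\eqref{e-cyc}, the latter property is invariant under
rotation. For (R3), it suffices to note that $\Gamma\leq G^-$ and $\Delta\leq H^-$ imply
$\Delta\Gamma\leq(G\odot H)^-$, a sequence being identified with its product.

Residual terms have one of the forms $p$, $PQ$, $P^-\odot Q$, $Q\odot P^-$, with $P,Q$
residual, and their conjugates are $p^-$, $Q^-\odot P^-$, $Q^-P$, $PQ^-$. So, if $S$ and
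$T$ are residual, every term in a derivation of $(W)$ is either residual, of degree $0$,
or the conjugate of a residual term, of degree $1$. Every word of the derivation can
therefore be written $(\Gamma,Q^-)$ with $\Gamma$ and $Q$ residual, and we read it as
$\Gamma\leq Q$. Rule (R1) reads $p\leq p$. Rule (R2) groups two factors, or passes from
$P\Gamma\leq Q$ to $\Gamma\leq P\lres Q$, or from $\Gamma P\leq Q$ to $\Gamma\leq Q/P$.
Rule (R3) multiplies two inequalities, or, given $\Gamma\leq P$, replaces a factor $Q$ of
a left hand side by $\Gamma(P\lres Q)$ or by $(Q/P)\Gamma$, both of which are at most $Q$.
These steps are valid in any complete idempotent semiring, and the last word reads
$e\leq T/S$.
\end{proof}

\section{Antipodal Matrices, Finiteness Theorem and Extension Lemma}
\subsection{Antipodal Matrices}
Let $t_1,t_2,\dots$ be independent random bits, with
\[
\prob(t_j=1)=\pi_j=4^{-2^{j-1}} .
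\]
(The particular values matter only in~\S\ref{sec-ser}.) By a \new{Boolean function},
we mean a $\{0,1\}$-valued function of finitely many of these bits. Boolean functions are
multiplied and ordered pointwise, and {\em their sums are always taken modulo $2$}.
We write $\one$ for the constant function $1$, and $|f|=\prob(f=1)$. Then, $|x+y|$ is a
distance, for which $y+\one$ is the antipode of $y$:
\[
|x+y|+|x+y+\one|=1 .
\]
For a term $F$, we denote by $[F]$ the constant Boolean function $\deg F\bmod 2$.

Let $X$ be a finite nonempty set of Boolean functions, stable under $x\mapsto x+\one$.
Give to every variable the same value, namely the matrix $(-|x+y|)_{x,y\in X}$, and let
$F^0$ denote the resulting value of the term $F$.

\begin{lem}\label{lem-anti}
For all terms $F$ and all $x,y\in X$,
\begin{equation}\label{e-F0}
F^0(x,y)=\deg F-|\chi|,\qquad\text{where }\chi=x+y+[F] .
\end{equation}
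Moreover, if $z\in X$, $\chi'=x+z+[G]$ and $\chi''=z+y+[H]$, then
\begin{subequations}
\begin{align}
G^0(x,z)+H^0(z,y)&=F^0(x,y)-2|\chi'\chi''| &&\text{if }F=GH,\label{e-exa}\\
G^0(x,z)+H^0(z,y)&=F^0(x,y)+2|\chi(\one+\chi')| &&\text{if }F=G\odot H.\label{e-exb}
\end{align}
\end{subequations}
\end{lem}
\begin{proof}
Formula~\eqref{e-F0} is clear for literals. Assume it for $G$ and $H$. If $F=GH$, then
$\chi'+\chi''=\chi$, so that $|\chi'|+|\chi''|=|\chi|+2|\chi'\chi''|$, and the last term
vanishes for $z=x+[G]$. If $F=G\odot H$, then $\chi'+\chi''=\chi+\one$ and
$\chi'\chi''=\chi\chi'$, so that $|\chi'|+|\chi''|=1+|\chi|-2|\chi(\one+\chi')|$, and the
last term vanishes for $z=x+[G]+\one$. The three formul\ae\ follow.
\end{proof}

Thus, the maximum in a product is attained when $\chi'$ and $\chi''$ have disjoint
supports, and the minimum in a dual product is attained when $\chi'\geq\chi$.

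\begin{rem}\label{rem-deg2}
Taking $X=\{0,\one\}$, we get $W^0(0,0)\geq\deg W-1$. So, an inequality with
$\deg S>\deg T$ is refuted by giving to all variables the value
$\left(\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right)$. This matrix being
circulant, the $2$-periodic sequence $0,-1,0,-1,\dots$ refutes it too.
\end{rem}

\subsection{The Tree of Positions}\label{sec-tree}
For the rest of this section, we fix a term $W$ of degree $1$, so that $W^0(0,0)=0$.
We denote by $m$ the number of occurrences of subterms in $W$.

We grow together a set $X$ of Boolean functions and a rooted tree, whose nodes are called
\new{positions}. A position $\alpha$ carries a triple $(F,x,y)$, where $F$ is an occurrence
of a subterm of $W$, and $x,y\in X$ are the \new{origin} and the \new{end} of $\alpha$.
We put $\chi_\alpha=x+y+[F]$. Initially, $X=\{0,\one\}$, and the only position is the root,
which carries $(W,0,0)$ and has $\chi=\one$. Each of the following steps gives to a position
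$\alpha$ a \new{pair of children} $\alpha',\alpha''$, carrying $(G,x,z)$ and $(H,z,y)$.

\begin{itemize}
\item[-] {\em Product step.} The position $\alpha$ carries $(GH,x,y)$ and has no children yet.
Let $t_j$ be the first unused bit, and set $z=x+[G]+\chi_\alpha t_j$. Then,
\begin{equation}\label{e-chp}
\chi_{\alpha'}=\chi_\alpha t_j,\qquad \chi_{\alpha''}=\chi_\alpha(\one+t_j) .
\end{equation}
In the cyclic case, we add $z$ and $z+\one$ to $X$. In the commutative case, we replace $X$
by the additive group generated by $X$ and $z$.
\item[-] {\em Dual step.} The position $\alpha$ carries $(G\odot H,x,y)$, and $z$ is an element
of $X$, not yet used at $\alpha$, such that $x+z+[G]\geq\chi_\alpha$. Then,
\begin{equation}\label{e-chd}
\chi_{\alpha'}\geq\chi_\alpha,\qquad\chi_{\alpha''}\geq\chi_\alpha,\qquad
\chi_{\alpha'}+\chi_{\alpha''}=\chi_\alpha+\one .
\end{equation}
The set $X$ is unchanged.
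\end{itemize}
The steps are performed in any order, as long as one is available. Observe that
$\chi_\alpha$ is never the zero function. Observe also that a product step may make new
dual steps available anywhere in the tree.

\begin{thm}[Finiteness Theorem]\label{th-fin}
The construction stops after finitely many steps.
\end{thm}
\begin{proof}
Consider the tree at any stage. Let $\alpha_j$ be the position at which the bit $t_j$ was
introduced, and let $\tau_j=\chi_{\alpha_j}t_j$. The function $\chi_{\alpha_j}$ is nonzero and
involves only $t_1,\dots,t_{j-1}$. Hence, $\one,\tau_1,\tau_2,\dots$ are linearly independent
modulo $2$. Their span contains $X$, and so it contains every $\chi_\beta$. We say that a
position $\beta$ \new{depends} on its parent, and on each $\alpha_j$ such that $\tau_j$ occurs
in the expansion of $\chi_\beta$. We are going to bound the length of the chains of
dependences.

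For a position $\alpha$, let $Q_\alpha$ be the set of sequences of bits defined by the following
conditions: for every strict ancestor of $\alpha$ of the form $\alpha_j$, the bit $t_j$ equals
$1$ or $0$, according as the path to $\alpha$ goes through the first or the second child of
$\alpha_j$. The other bits are free. By~\eqref{e-chp} and~\eqref{e-chd}, $\chi_\alpha=1$ on
$Q_\alpha$. Define
\[
\sC(\alpha)=\{\text{strict ancestors of }\alpha\}\cup
\{\beta\mid\chi_\beta=0\text{ on }Q_\alpha\} .
\]

{\em No position $\beta\in\sC(\alpha)$ carries the same occurrence of a subterm as $\alpha$.}
This is clear for a strict ancestor. If $\chi_\beta=0$ on $Q_\alpha$, then $Q_\alpha$ and $Q_\beta$
are disjoint. Therefore, the paths to $\alpha$ and to $\beta$ go through different children of some
$\alpha_j$, and the two occurrences lie in different factors of a product.

{\em If $\beta\in\sC(\alpha)\cup\{\alpha\}$ depends on $\gamma$, then $\gamma\in\sC(\alpha)$.}
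Suppose first that $\gamma$ is the parent of $\beta$. We may assume that $\gamma$ is not a strict
ancestor of $\alpha$, and then $\chi_\beta=0$ on $Q_\alpha$. If $\beta$ comes from a dual step,
we conclude from $\chi_\gamma\leq\chi_\beta$. Otherwise, $\gamma=\alpha_j$, where $t_j$ is free on
$Q_\alpha$ and does not appear in $\chi_\gamma$, and~\eqref{e-chp} gives again $\chi_\gamma=0$ on
$Q_\alpha$.

Consider next the expansion of $\chi_\beta$. This function is constant on $Q_\alpha$: either it
vanishes there, or $Q_\alpha\subset Q_\beta$. For the same reason, $\tau_k$ is constant on $Q_\alpha$
whenever $\alpha_k\in\sC(\alpha)$. Suppose that the expansion contains some $\tau_j$ with
$\alpha_j\notin\sC(\alpha)$, and take the largest such $j$. The bit $t_j$ is free on $Q_\alpha$, and
$\chi_{\alpha_j}=1$ at some point of $Q_\alpha$. Flipping $t_j$ at this point changes $\tau_j$.
It changes no other term of the expansion, since each of them is constant on $Q_\alpha$ or has a
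smaller index. Thus, $\chi_\beta$ is not constant on $Q_\alpha$, a contradiction.

By these two assertions, in a sequence of positions each of which depends on the next one, all
the occurrences of subterms are distinct. Such a sequence has at most $m$ elements. Let $n_h$ be the
number of positions from which all such sequences have at most $h$ elements. Then $n_1=1$. A position
$\beta$ other than the root is determined by its parent, by its being a first or a second child, and
by the expansion of $\chi_\beta$. It follows that $n_{h+1}\leq1+2n_h\cdot2^{n_h+1}$. So, the total
number $n_m$ of positions has a bound which does not depend on the stage.
\end{proof}

\subsection{Extension of Weights}\label{sec-ext}
A \new{circuit} is a finite sequence of positions $C=(\beta_1,\dots,\beta_k)$ such that, at every
point, exactly one of the functions $\chi_{\beta_i}$ takes the value $1$. In the cyclic case, we also
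require that the end of $\beta_i$ and the origin of $\beta_{i+1}$ differ by a constant, for all $i$
modulo $k$. Like words, circuits are taken up to rotation or up to permutation. We set $\rho(C)=0$ if
the terms carried by $C$ form a derivable word, and $\rho(C)=1$ otherwise. If $v$ is a function on
positions, its value on a sequence of positions is understood as a sum.

\begin{lem}[Extension Lemma]\label{lem-ext}
If the word $(W)$ is not derivable, there is an integer valued function $v$ on positions, equal to
$1$ at the root, such that
\begin{subequations}
\begin{align}
v(\alpha)&\leq v(\alpha')+v(\alpha'')&&\text{for every pair of children of $\alpha$,}\label{e-va}\\
v(C)&\leq\rho(C)&&\text{for every circuit $C$.}\label{e-vb}
\end{align}
\end{subequations}
\end{lem}
\begin{proof}
We define $v$ along the construction. Initially, the only circuit consists of the root, and
\eqref{e-vb} holds.

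At a product step, we set $v(\alpha')=v(\alpha)$ and $v(\alpha'')=0$. A new circuit contains both
children, since no other $\chi_\beta$ involves the new bit. In the cyclic case, $\alpha''$ follows
$\alpha'$ in it, since no origin or end other than $z$ involves this bit. Replacing
$\alpha',\alpha''$ by $\alpha$ gives an old circuit with the same value of $v$. By (R2), its value of
$\rho$ is not larger. So, \eqref{e-vb} is preserved.

At a dual step, a new circuit contains exactly one of the children, because
$\chi_{\alpha'}\chi_{\alpha''}=\chi_\alpha\neq0$. The largest values allowed by~\eqref{e-vb} are
\[
v'=\min_\Gamma\big(\rho(\alpha',\Gamma)-v(\Gamma)\big),\qquad
v''=\min_\Delta\big(\rho(\alpha'',\Delta)-v(\Delta)\big),
\]
where $(\alpha',\Gamma)$ and $(\alpha'',\Delta)$ range over the new circuits, which are finite in number.
For any such $\Gamma$ and $\Delta$, the sequence $(\alpha,\Delta,\Gamma)$ is an old circuit. Indeed,
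by~\eqref{e-chd}, the supports of $\chi_\alpha$, $\one+\chi_{\alpha''}$ and $\one+\chi_{\alpha'}$ form a
partition, and, in the cyclic case, $\Delta$ leads from $y$ to $z$ and $\Gamma$ from $z$ to $x$, up to
constants. Using~\eqref{e-vb} and (R3), we get
\[
v(\alpha)+v(\Delta)+v(\Gamma)\leq\rho(\alpha,\Delta,\Gamma)
\leq\rho(\alpha',\Gamma)+\rho(\alpha'',\Delta) .
\]
Hence, $v(\alpha)\leq v'+v''$. We take $v(\alpha')=v'$ and $v(\alpha'')=v''$, a minimum over the empty set
being replaced by an integer large enough for~\eqref{e-va} to hold.
\end{proof}

From now on, $X$ and the tree are those obtained at the end of the construction, and $(W)$ is not
derivable. Let $M$ be the maximum of the absolute value of $v$, and let $\nu>0$ be the minimum of $|f|$
over the nonzero Boolean functions $f$ of the bits that were used.

\begin{cor}\label{cor-b}
For every variable $p$, there is a map $b_p:X\times X\to\Z\cap[-M,M]$ such that
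\begin{align*}
b_p(x,y)&\geq v(\alpha)\quad\text{if $\alpha$ carries $(p,x,y)$},\\
-b_p(y,x)&\geq v(\alpha)\quad\text{if $\alpha$ carries $(p^-,x,y)$}.
\end{align*}
In the commutative case, $b_p(x,y)$ can be chosen to depend only on $x+y$.
\end{cor}
\begin{proof}
In the cyclic case, let $b_p(x,y)$ be the maximum of $v$ over the positions which carry $(p,x,y)$, for any
occurrence of $p$. In the commutative case, take the maximum over those which carry some $(p,x',y')$ with
$x'+y'=x+y$. If there is no such position, take $-M$. The first inequality is clear. If $\alpha$ carries
$(p^-,x,y)$, and if $\beta$ enters the definition of $b_p(y,x)$, then $\chi_\alpha+\chi_\beta=\one$, and
$(\beta,\alpha)$ is a circuit. By (R1) and~\eqref{e-vb}, $v(\beta)+v(\alpha)\leq0$, which gives the second
inequality.
\end{proof}

\begin{prop}[Separation by Matrices]\label{prop-sepm}
If $\deg W=1$ and $(W)$ is not derivable in the cyclic case, the variables can be replaced by finite square
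matrices with entries in $\Z$, in such a way that $W$ has a positive diagonal entry.
\end{prop}
\begin{proof}
Choose a rational $\eta>0$ with $(m+1)M\eta\leq\nu$, and set
\[
p(x,y)=-|x+y|+\eta\,b_p(x,y),\qquad x,y\in X .
\]
Each occurrence of a literal changes the entries of a term by at most $M\eta$. We claim that
\begin{equation}\label{e-claim}
F(x,y)\geq F^0(x,y)+\eta\,v(\alpha)\quad\text{whenever $\alpha$ carries $(F,x,y)$},
\end{equation}
and we argue by induction on $F$. For literals, this is Corollary~\ref{cor-b}. If $F=GH$, we use the
point $z$ of the product step, for which $\chi'\chi''=0$, and we apply~\eqref{e-exa} and~\eqref{e-va}.
If $F=G\odot H$, take any $z\in X$. When $x+z+[G]\geq\chi_\alpha$, the corresponding dual step has been
performed, and~\eqref{e-exb} and~\eqref{e-va} give
\[
G(x,z)+H(z,y)\geq F^0(x,y)+\eta\,v(\alpha) .
\]
Otherwise, by~\eqref{e-exb}, the left hand side is at least $F^0(x,y)+2\nu-mM\eta$, and the same
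inequality holds. This proves~\eqref{e-claim}.

At the root, we obtain $W(0,0)\geq\eta$. All the entries are rational, and multiplying them by a positive
integer commutes with the operations~\eqref{e-ops}.
\end{proof}

\subsection{An Eight Dimensional Example}\label{sec-ex}
Consider the false inequality $q\leq p(p\lres q)$, for which $W=q\,((q^-p)\odot p^-)$. The product step at
the root creates the point $t_1$, and the positions $(q,0,t_1)$ and $((q^-p)\odot p^-,t_1,0)$. A dual step
is available at the latter for every $z\leq t_1$, that is, for $z=0$ and $z=t_1$. We get the pairs
\[
(q^-p,t_1,0),\ (p^-,0,0)\qquad\text{and}\qquad(q^-p,t_1,t_1),\ (p^-,t_1,0) .
\]
Two more product steps create the points $w=(\one+t_1)(\one+t_2)$ and $w'=\one+t_1+t_3$. Neither of
these, nor of their antipodes, lies below $t_1$, so the construction stops, with eight points in $X$.
The positions which carry $q^-$ are $(q^-,t_1,w)$ and $(q^-,t_1,w')$, and they do not involve the entry
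$q(0,t_1)$. For the antipodal matrix, the two sides of the inequality are equal. Raising $q(0,t_1)$
slightly increases the left hand side at $(0,t_1)$, but not the right hand side.

\section{Completeness Theorems}
\subsection{Matrices}
We first explain how to pass from integer matrices to Boolean matrices. This will also dispose of the
terms $W$ of nonpositive degree.

\begin{lem}\label{lem-bool}
Let $W$ be a term of any degree. If $W(x_0,x_0)\geq\deg W$ for some integer matrices indexed by a finite
set $X\ni x_0$, then there are finite Boolean matrices for which $W$ has a diagonal entry equal to $e$.
\end{lem}
\begin{proof}
Write $\tilde F(x,y)=F(x,y)-\deg F$. Let $c\geq1$ be an integer which bounds the absolute values of these
numbers for all the subterms $F$ of $W$, and let $m$ be the number of occurrences of subterms. We index the
Boolean matrices by $X\times\{-mc,\dots,mc\}$, and we set $\hat p((x,i),(y,j))=e$ if, and only if,
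$i-j\leq p(x,y)$. Let $\hat F$ be the resulting value of $F$. We claim that if $F$ occurs at depth $k$ in
$W$, then
\[
i\leq kc,\quad j\geq-kc,\quad i-j\leq\tilde F(x,y)\quad\implies\quad\hat F((x,i),(y,j))=e .
\]
The lemma is the case $k=i=j=0$.

The claim is immediate for literals. Put $r=(k+1)c$. If $F=GH$, choose $z$ such that
$\tilde G(x,z)+\tilde H(z,y)=\tilde F(x,y)$. The interval $[i-\tilde G(x,z),\,j+\tilde H(z,y)]$ is
nonempty, its left end is at most $r$, and its right end is at least $-r$. So, it contains an integer
$l\in[-r,r]$, and the induction hypothesis applies to $G$ and to $H$ with the intermediate index $(z,l)$.

If $F=G\odot H$, we must show, for every index $(z,l)$, that the induction hypothesis applies to $G$ or
to $H$. It applies to $G$ if $l>r$, and to $H$ if $l<-r$. If $-r\leq l\leq r$, we use
$\tilde G(x,z)+\tilde H(z,y)\geq\tilde F(x,y)-1\geq i-j-1$. All these numbers being integers, we have
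$i-l\leq\tilde G(x,z)$ or $l-j\leq\tilde H(z,y)$.
\end{proof}

\begin{thm}[Completeness Theorem, Matrix Form]\label{th-mat}
Let $\sK$ be a nontrivial cyclic reflexive semiring, for instance $\rmaxb$ or $\B$. For all terms $S$ and
$T$, the following assertions are equivalent:
\begin{enumerate}
\item $S\leq T$ holds in $\sK^{n\times n}$, for all finite $n$;
\item $S\leq T$ holds in every cyclic reflexive semiring;
\item $S\leq T$ is derivable in the cyclic case.
\end{enumerate}
If $\deg S\geq\deg T$, and in particular if $S$ and $T$ are residual terms, they are also equivalent to:
\begin{enumerate}
\item[(4)] $S\leq T$ holds for all finite square max-plus matrices with entries in $\Z$.
\end{enumerate}
\end{thm}
\begin{proof}
By Proposition~\ref{prop-sound} and Example~\ref{ex-mat}, (3) implies (2), which implies (1) and (4).
Suppose that (3) fails, and let $W$ be as in~\eqref{e-W}. If $\deg W\geq1$, Remark~\ref{rem-deg2} or
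Proposition~\ref{prop-sepm} provides integer matrices for which $W$ has a positive diagonal entry.
By~\eqref{e-cyc}, (4) fails. After multiplying all the entries by $\deg W$, we are in the situation of
Lemma~\ref{lem-bool}. If $\deg W\leq0$, we reach this situation by giving to all the variables the
$1\times1$ value $0$. In both cases, $S\leq T$ fails for Boolean matrices, and (1) fails by
Remark~\ref{rem-bool}.
\end{proof}

\subsection{Series}\label{sec-ser}
In the commutative case, the proof of Proposition~\ref{prop-sepm} gives a counterexample made of functions
on the group $X\simeq(\Z/2\Z)^r$. To obtain series in one variable, we extend these functions to a torus,
which we then approximate by a cyclic group.

\begin{prop}[Separation by Periodic Sequences]\label{prop-seps}
If $\deg W=1$ and $(W)$ is not derivable in the commutative case, the variables can be replaced by periodic
sequences $\Z\to\Z$, in such a way that $W(0)>0$.
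\end{prop}
\begin{proof}
We identify the group $X$ with the subgroup $\{0,1/2\}^r$ of the torus $\T=(\R/\Z)^r$, equipped with the
sup-distance. In particular, $\one$ and $[F]$ are now points of $\T$. For continuous functions on $\T$, the
product and the dual product at $g$ are the maximum and the minimum of $G(h)+H(g-h)$ over $h$. They are
again continuous.

{\em Extension of the distance.}
The function $\mu(g)=\min(1,8\,\mathrm{dist}(g,X))$ is even, subadditive and $X$-periodic. If $\mu(g)<1$, we
call \new{shadow} of $g$ the point of $X$ nearest to $g$. If $\mu(g)=1$, every point of $X$ counts as a
shadow of $g$. The formula
\[
d(g)=(1-\mu(g))\,|a|+\mu(g)/2,\qquad\text{$a$ being a shadow of $g$},
\]
defines a continuous even function, with $d(0)=0$ and $d(g+\one)=1-d(g)$.

If $g=g'+g''$, shadows can be chosen so that $a=a'+a''$. Indeed, either one of the three is arbitrary, or
$a-a'-a''$ is a point of $X$ within distance $3/8$ of $0$. Let $\mu,\mu',\mu''$ be the values of $\mu$ at
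$g,g',g''$. The number $d(g)$ is the expectation of the random variable equal to $\mu/2$ where $a=0$, and to
$1-\mu/2$ where $a=1$. So, $2(d(g')+d(g'')-d(g))$ is the expectation of the variable equal to
\[
\mu'+\mu''-\mu,\qquad\mu+\mu''-\mu',\qquad\mu+\mu'-\mu'',\qquad4-\mu-\mu'-\mu'',
\]
where $(a',a'')$ equals $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$, respectively. These four numbers are
nonnegative, and the last one is at least $1$. Hence,
\begin{equation}\label{e-tri}
\begin{split}
2\big(d(g')+d(g'')-d(g)\big)\geq{}&(\mu'+\mu''-\mu)\,\prob(a'=a''=0)\\
&+\prob(a'=a''=1)\ \geq\ 0 .
\end{split}
\end{equation}
When all the variables are equal to $-d$, the value of a term $F$ is
\[
F^0(g)=\deg F-d(g+[F]) .
\]
This is clear for literals, and follows from the subadditivity of $d$ for products. For $F=G\odot H$, put
$\gamma'=h+[G]+\one$ and $\gamma''=g-h+[H]+\one$. Then, $\gamma'+\gamma''=g+[F]+\one$, and
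\begin{equation}\label{e-exs}
G^0(h)+H^0(g-h)-\big(\deg F-d(g+[F])\big)=d(\gamma')+d(\gamma'')-d(\gamma'+\gamma''),
\end{equation}
which is nonnegative, and vanishes for $\gamma'=0$.

{\em Perturbation.}
If $t_1,\dots,t_i$ are the bits in use just after the creation of a position $\alpha$, we put
$\kappa_\alpha=\sum_{j>i}\pi_j>0$. Since $|\chi_\alpha|\geq\pi_1\cdots\pi_i=4\pi_{i+1}$ and
$\kappa_\alpha\leq2\pi_{i+1}$, we have
\begin{equation}\label{e-kappa}
\kappa_\alpha\leq|\chi_\alpha|/2 .
\end{equation}
The children of $\alpha$ satisfy $\kappa_{\alpha'}=\kappa_{\alpha''}\leq\kappa_\alpha$. At a product step,
\eqref{e-chp} gives moreover $|\chi_{\alpha'}|+\kappa_{\alpha''}\leq\kappa_\alpha$. Choose $\eta>0$ so that
$(m+1)M\eta$ is at most $\nu/2$ and at most every $\kappa_\alpha$. Writing $b_p(x+y)$ for $b_p(x,y)$, we
give to the variables the continuous values
\[
p(g)=-d(g)+\eta\,(1-\mu(g))\,b_p(a),\qquad\text{$a$ being a shadow of $g$}.
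\]
Every subterm $F$ then differs from $F^0$ by at most $mM\eta$. We claim that, if $\alpha$ carries $F$ and if
$\chi_\alpha$ is a shadow of $g+[F]$, then
\begin{equation}\label{e-claims}
F(g)\geq F^0(g)+\eta\,v(\alpha)-\kappa_\alpha\,\mu(g) .
\end{equation}
When $\mu(g)=1$, this follows from the choice of $\eta$. For literals, it follows from
Corollary~\ref{cor-b} and from $M\eta\leq\kappa_\alpha$. We proceed by induction on $F$, assuming that
$\mu(g)<1$.

If $F=GH$, take $h=\chi_{\alpha'}+[G]\in X$. Then, $\mu(h)=0$, $\mu(g-h)=\mu(g)$, and $\chi_{\alpha''}$ is
the shadow of $g-h+[H]$. Since $|\chi_{\alpha'}|+|\chi_{\alpha''}|=|\chi_\alpha|$, we have
\[
G^0(h)+H^0(g-h)=F^0(g)-\mu(g)\,|\chi_{\alpha'}| ,
\]
and~\eqref{e-claims} follows from the induction hypothesis, from~\eqref{e-va}, and from
$|\chi_{\alpha'}|+\kappa_{\alpha''}\leq\kappa_\alpha$.

If $F=G\odot H$, take any $h\in\T$. Choose shadows $a',a''$ of the points $\gamma',\gamma''$
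of~\eqref{e-exs}, whose sum is the unique shadow $\chi_\alpha+\one$ of $\gamma'+\gamma''$. Thus, $a'=a''$
exactly where $\chi_\alpha=1$. If $a'=a''=1$ somewhere, then~\eqref{e-tri} and~\eqref{e-exs} give
\[
G(h)+H(g-h)\geq F^0(g)+\nu/2-mM\eta\geq F^0(g)+\eta\,v(\alpha) .
\]
Otherwise, $a'+\one\geq\chi_\alpha$. Since $X$ is a group, $\alpha$ has a pair of children with
$\chi_{\alpha'}=a'+\one$ and $\chi_{\alpha''}=a''+\one$. These are shadows of $h+[G]$ and of $g-h+[H]$.
With $\mu'=\mu(h)$ and $\mu''=\mu(g-h)$, we get from~\eqref{e-tri}--\eqref{e-kappa}
\[
G^0(h)+H^0(g-h)\geq F^0(g)+\kappa_\alpha(\mu'+\mu''-\mu(g)) .
\]
By the induction hypothesis and~\eqref{e-va}, passing from $G^0,H^0$ to $G,H$ adds at least
$\eta\,v(\alpha)-\kappa_\alpha(\mu'+\mu'')$. This proves~\eqref{e-claims}. At the root, it gives
$W(0)\geq\eta$.

{\em Approximation.}
Restrict the variables to the subgroup $\prod_{i=1}^r(N_i^{-1}\Z/\Z)$ of $\T$, the integers $N_i$ being
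pairwise coprime. This subgroup is cyclic. By uniform continuity and induction, the value of a term computed
in the subgroup differs from its value computed in $\T$ by a quantity which tends uniformly to $0$ as
$\min_iN_i\to\infty$. So, $W(0)>0$ in some finite cyclic group. This inequality survives a rational
approximation of the variables and a scaling to integers. Finally, functions on a finite cyclic group can be
seen as periodic sequences, with the same operations.
\end{proof}

\begin{thm}[Completeness Theorem, Series Form]\label{th-ser}
For all terms $S$ and $T$, the following assertions are equivalent:
\begin{enumerate}
\item $S\leq T$ holds in $\rmaxb[[\Z]]$;
\item $S\leq T$ holds in $\B[[\Z^2]]$, that is, for all subsets of $\Z^2$;
\item $S\leq T$ holds in every commutative reflexive semiring;
\item $S\leq T$ is derivable in the commutative case.
\end{enumerate}
If $\deg S\geq\deg T$, they are also equivalent to:
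\begin{enumerate}
\item[(5)] $S\leq T$ holds for all periodic sequences $\Z\to\Z$.
\end{enumerate}
\end{thm}
\begin{proof}
Assertion (4) implies all the others. Suppose that it fails. If $\deg W\geq1$, Remark~\ref{rem-deg2} or
Proposition~\ref{prop-seps} provides periodic integer sequences with $W(0)>0$, so that (1) and (5) fail.
After a scaling, $W(0)\geq\deg W$. If $\deg W\leq0$, the constant sequences equal to $0$ also satisfy
$W(0)\geq\deg W$. In both cases, consider the sets $\hat p=\{(k,i)\in\Z^2\mid i\leq p(k)\}$. An immediate
induction shows that
\[
\hat F=\{(k,i)\in\Z^2\mid i\leq F(k)-\deg F\} .
\]
Hence, $(0,0)\in\hat W$, and (2) and (3) fail. When $\deg W\leq0$, these sets do not depend on $k$. We then
have a counterexample in $\B[[\Z]]$, and (1) fails by Remark~\ref{rem-bool}.
\end{proof}

\begin{rem}
Adding the same linear function to all the sequences commutes with the operations. So, the periodic
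counterexamples can be turned into nondecreasing sequences indexed by $\Z$, like the dater functions of
timed event graphs~\cite{BCOQ}.
\end{rem}

\subsection{Limits of the Calculus}
The restrictions in the two theorems cannot simply be dropped. Matrices with finite entries satisfy
$p\odot q\leq pq$, which is not derivable. This explains the condition on degrees in the last assertion of
each theorem; we have not determined which inequalities with $\deg S<\deg T$ hold for finite entries.
Constants bring new laws too. The distinguished element of $\rmaxb^{n\times n}$ satisfies
$\varphi^2=\varphi^3$ for all $n$, whereas $\rmaxb$ is also reflexive for the real number $\varphi=1$.

With sums, the situation changes entirely. We adapt a standard argument from the theory of relation algebras.

\begin{prop}\label{prop-undec}
If terms may also contain sums $\oplus$ and the constant $\top$, the set of inequalities which hold in
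$\rmaxb^{n\times n}$ for all $n$ is not recursively enumerable.
\end{prop}
\begin{proof}
Gurevich~\cite{Gurevich} proved that one cannot decide whether equations $u_i=u'_i$, $1\leq i\leq k$, between
products of variables, imply an equation $u_0=u'_0$ in all finite semigroups. The false implications are
recursively enumerable, so the true ones are not. Every finite semigroup embeds in some $\B^{n\times n}$. So,
it suffices to express by an inequality that the equations imply $u_0\leq u'_0$ for Boolean matrices.

We include among the equations $p=p$, for every variable $p$. With new variables $w_0,\dots,w_k$, and with
$a\wedge b=(a^-\oplus b^-)^-$, put
\[
Z=(u'_0\wedge w_0)\oplus\bigoplus_{1\leq i\leq k}\ \bigoplus_{u\in\{u_i,u'_i\}}
\big((u\wedge w_i)\oplus(u\oplus w_i)^-\big) .
\]
We have $Z=\zero$ exactly when $u'_0\wedge w_0=\zero$ and, for $i\geq1$, the matrices $u_i$ and $u'_i$ have
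entries $\pm\infty$ and are both the entrywise complement of $w_i$. If $Z\neq\zero$, then $\top Z\top=\top$.
Therefore, $u_0\wedge w_0\leq\top Z\top$ is the required inequality.
\end{proof}

\subsection{Application: Transfer and Decision of Residuation Formul\ae}
The Transfer Property of~\cite{CGQ} carries the abstract calculus over to matrices and series. The
completeness theorems allow us to go the other way.

\begin{cor}[Transfer Principle]
Let $S,T$ be residual terms. If $S\leq T$ holds for all finite square max-plus matrices with entries in
$\Z$, or for all finite square matrices over some nontrivial complete idempotent semiring, then it holds
in every complete idempotent semiring. If it holds for all periodic sequences $\Z\to\Z$, then it holds in
every commutative complete idempotent semiring.
\end{cor}
\begin{proof}
By Remark~\ref{rem-bool} and Theorems~\ref{th-mat} and~\ref{th-ser}, the inequality is derivable in the
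relevant case. We conclude by Proposition~\ref{prop-sound}.
\end{proof}

Minimax algebra is often restricted to matrices with real entries. For identities, this makes no difference.

\begin{cor}[Identities of Minimax Algebra]
An identity $S=T$ between terms holds for all finite square real matrices, with the
operations~\eqref{e-ops}, if, and only if, $S\leq T$ and $T\leq S$ are derivable in the cyclic case.
\end{cor}
\begin{proof}
Suppose that the identity holds, with $\deg S\geq\deg T$, say. By Theorem~\ref{th-mat}, $S\leq T$ is
derivable, so that $\deg S=\deg T$ by Proposition~\ref{prop-sound}. Theorem~\ref{th-mat} then applies to
$T\leq S$ as well. The converse follows from Proposition~\ref{prop-sound}.
\end{proof}

Finally, each application of (R2) or (R3) introduces one operation of $W$, so derivations have polynomial
size. Derivability is NP-hard, already for residual terms: this is due to Pentus~\cite{Pentus06} in the
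cyclic case, and to Kanovich~\cite{Kanovich} in the commutative case. Combining these facts with
Theorems~\ref{th-mat} and~\ref{th-ser}, we obtain the following result.

\begin{thm}
It is decidable whether an inequality between terms holds for all finite square matrices over $\rmaxb$,
and whether it holds for all series in $\rmaxb[[\Z]]$. Both problems are NP-complete.\qed
\end{thm}

\end{document}
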